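# A short proof of the oracle property for domain selection in the varying coefficient model

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Bondell and Wu (2015) estimate the zero regions of varying coefficients by local linear regression with a group SCAD penalty. We give a short, self-contained proof of the oracle property of their estimator. One deterministic inequality for the gradient of the loss yields the convergence rate, the sparsity and exact equality with the oracle estimator, for all local minimizers at once. The results concern a fixed number of predictors and a fixed interior point. They assume standard smoothness and moment conditions, $nh\to\infty$, $nh^7\to0$, and a regularization parameter lying below the signal level and above the noise level of the inactive coefficients. Some of the original statements are false as printed: the rate needs a bias term, and the conditions on the regularization parameter need correction. We prove the corrected statements and give examples showing why the corrections are needed.

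**Keywords:** Group SCAD; Local linear regression; Oracle property; Varying coefficient model

## 1. Introduction

In the varying coefficient model (Hastie and Tibshirani, 1993), a response $Y$ depends on predictors $\mathbf x=(x_1,\ldots,x_p)^\top$ through

$$Y=\mathbf x^\top\mathbf a(U)+\varepsilon, \tag{1}$$

where $\mathbf a=(a_1,\ldots,a_p)^\top$ is an unknown function of a scalar index $U$. A predictor may matter on only part of the range of $U$. To find that part, Kong, Bondell and Wu (2015), henceforth KBW, add a group SCAD penalty (Fan and Li, 2001; Wang, Chen and Li, 2007) to the local linear loss. Related procedures appear in Miller and Hall (2010) and Brooks, Zhu and Lu (2014).

The main result of KBW is the oracle property, which consists of their Theorems 1–3 and Corollary 1. Its proof follows Fan and Li (2001) and has three separate parts. The objective is expanded on a small sphere to obtain a rate. The orders of two derivatives are compared to obtain sparsity. The penalized score is then expanded to obtain the limit law.

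Sharper arguments are known for linear models. Huang and Xie (2007) treat the global minimizer, using a crude bound to place the active coefficients where the penalty is flat and then peeling to obtain the rate. Kim, Choi and Oh (2008) identify the global minimizer with the oracle estimator, and Kim and Kwon (2012) give conditions under which it is the only local minimizer. The shortest arguments we know check optimality conditions at the oracle estimator; see Fan, Xue and Zou (2014) and, for a recent instance, Shin and Park (2026). Such a check identifies one solution, and only when the penalty is large enough to produce sparsity. Other solutions are excluded by further means, such as strict convexity (Huang, Breheny and Ma, 2012) or a primal–dual witness (Loh and Wainwright, 2017). Takbiri (2026, Proposition 1) argues directly from stationarity, as we do. The error bound used there has the order of the regularization parameter, so sparsity requires an extra restriction involving the curvature constants.

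In this paper, we bound the gradient of the loss at an arbitrary local minimizer. Let $\mathbf g$ be the negative gradient, $\hat{\boldsymbol\beta}$ the unpenalized estimator, $Z$ the set of inactive groups, and $C$ the largest eigenvalue of the Hessian. The vector $\mathbf g$ vanishes on the active groups and has a nonnegative inner product with the minimizer. These two facts give, in one line,

$$\|\mathbf g\|\le C\,\|\hat{\boldsymbol\beta}_Z\| .$$

All three theorems follow from this inequality. The proof needs no expansion of the penalty, no convexity of the objective and no candidate solution, and the unpenalized fit is its only probabilistic input.

The preliminary localization is the idea used by Huang and Xie (2007). The one-line calculation adapts the familiar proof that proximal maps are nonexpansive (Moreau, 1965). The final sparsity step is the comparison of derivatives in Fan and Li (2001). Our contribution is to combine these into a single short lemma that replaces all three parts of the original proof.

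Sections 2 and 3 define the estimators. Section 4 states the results and compares them with those of KBW. Section 5 gives counterexamples to the printed statements that we correct, and Section 6 concludes. The proofs are in the Appendix and use no lemma of KBW.

## 2. Local linear regression for the varying coefficient model

Let $(U_i,\mathbf x_i,Y_i)$, $1\le i\le n$, be independent copies of $(U,\mathbf x,Y)$, with $E(\varepsilon\mid\mathbf x,U)=0$ and $\operatorname{Var}(\varepsilon\mid\mathbf x,U)=\sigma^2(U)$. We call $\{(U_i,\mathbf x_i)\}$ the design. The dimension $p$ and the point $u$ are fixed.

The kernel $K$ is a bounded symmetric density that vanishes outside $[-1,1]$ and has $K(0)>0$, such as the Epanechnikov kernel used by KBW. Write $\mu_2=\int t^2K(t)\,dt$ and $\nu_k=\int t^kK^2(t)\,dt$. For a bandwidth $h$, put

$$t_i=\frac{U_i-u}{h},\qquad w_i=\frac{K(t_i)}{K(0)},\qquad m=\sum_{i=1}^n w_i,\qquad \mathbf z_i=\mathbf x_i\otimes(1,t_i)^\top .$$

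The local linear loss and its Gram matrix are

$$L(\boldsymbol\theta)=\sum_{i=1}^n w_i(Y_i-\mathbf z_i^\top\boldsymbol\theta)^2,\qquad \mathbf G=\frac1m\sum_{i=1}^n w_i\mathbf z_i\mathbf z_i^\top .$$

The vector $\boldsymbol\theta$ has $p$ groups of length two, with true values $\boldsymbol\theta_{0j}=(a_j(u),\,ha_j'(u))^\top$. Its unpenalized estimator $\hat{\boldsymbol\theta}$ minimizes $L$.

We assume that $a_j(u)\ne0$ for $j\le s$ and $\boldsymbol\theta_{0j}=\mathbf 0$ for $j>s$. This is implied by the assumption in KBW that the nonzero coordinates are the first $2s$. Subscripts $N$ and $Z$ select the groups $j\le s$ and $j>s$, respectively. The oracle estimator $\hat{\boldsymbol\theta}^o$ minimizes $L$ subject to $\boldsymbol\theta_Z=\mathbf 0$. The first coordinates of its active groups form the estimator $\hat{\mathbf a}^o_N(u)$ of $\mathbf a_N(u)$.

## 3. Penalized local linear estimation

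Let $s_j^2$ and $r_j^2$ be the centered sums of squares of $x_{ij}w_i^{1/2}$ and $x_{ij}(U_i-u)w_i^{1/2}$ over $1\le i\le n$, each divided by a number $\ell$. KBW call $s_j$ and $r_j$ standard deviations, which suggests $\ell=n$. Their analysis treats them as having exact orders $1$ and $h$, which is the case for $\ell=m$. We cover both choices by setting

$$\tau=1\ \text{ if }\ell=m,\qquad \tau=h^{1/2}\ \text{ if }\ell=n .$$

On a first reading one may take $\tau=1$.

Put $\mathbf D=\operatorname{diag}(s_1,r_1/h,\ldots,s_p,r_p/h)$ and $\boldsymbol\beta=\mathbf D\boldsymbol\theta$, and define $\boldsymbol\beta_0$, $\hat{\boldsymbol\beta}$ and $\hat{\boldsymbol\beta}^o$ in the same way. The objective of KBW is

$$Q(\boldsymbol\beta)=L(\mathbf D^{-1}\boldsymbol\beta)+m\sum_{j=1}^pP_\lambda(\|\boldsymbol\beta_j\|).$$

Here $\lambda=\lambda_n>0$, and the SCAD penalty with fixed shape constant $\gamma>2$ is given by $P_\lambda(0)=0$ and

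$$P_\lambda'(t)=\min\Big\{\lambda,\ \frac{(\gamma\lambda-t)_+}{\gamma-1}\Big\},\qquad t\ge0 .$$

Thus $0\le P'_\lambda\le\lambda$, with $P'_\lambda=\lambda$ on $[0,\lambda]$ and $P'_\lambda=0$ on $[\gamma\lambda,\infty)$. When $\mathbf G$ and $\mathbf D$ are invertible, completing the square gives

$$\frac{Q(\boldsymbol\beta)}m=\text{const}+\frac12(\boldsymbol\beta-\hat{\boldsymbol\beta})^\top\mathbf A(\boldsymbol\beta-\hat{\boldsymbol\beta})+\sum_{j=1}^pP_\lambda(\|\boldsymbol\beta_j\|),\qquad \mathbf A=2\mathbf D^{-1}\mathbf G\mathbf D^{-1}. \tag{2}$$

We write $\hat{\boldsymbol\beta}_\lambda$ for any local minimizer of $Q$, and $\hat{\mathbf a}_\lambda(u)$ for the corresponding estimator of $\mathbf a(u)$.

## 4. Asymptotic properties

Let $b_n=(nh)^{-1/2}$, $\boldsymbol\Omega(v)=E(\mathbf x\mathbf x^\top\mid U=v)$ and

$$\zeta_n=\max_{j>s}\ \sup_{|v-u|\le h}|a_j(v)|,$$

with $\zeta_n=0$ if $s=p$.

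**Conditions (A)**

- **(A0)** In a neighborhood of $u$, the function $\mathbf a$ is twice continuously differentiable, the density $f$ of $U$ and the matrix $\boldsymbol\Omega$ are Lipschitz, $\sigma^2$ is continuous, and $E(\|\mathbf x\|^4+\|\mathbf x\varepsilon\|^{2+\delta}\mid U=v)$ is bounded for some $\delta>0$. Also $f(u)>0$, $\sigma^2(u)>0$, and $\boldsymbol\Omega(u)$ is positive definite.
- **(A1)** $nh\to\infty$ and $nh^7\to0$.
- **(A2)** $\lambda\to0$, and for some constant $\gamma'>\gamma$ we have $\min_{j\le s}\|\boldsymbol\beta_{0j}\|\ge\gamma'\lambda$ with probability tending to one.
- **(A3)** $b_n+\zeta_n=o(\tau\lambda)$.

KBW refer to Zhang and Lee (2000) for regularity conditions, and (A0) lists the conditions of this kind that we use. Condition (A1) is their bandwidth condition.

For $\ell=m$, (A2) follows from their assumption $\lambda\to0$. For $\ell=n$, it adds a fixed margin to their condition on the penalty derivative. Proposition 1 below treats their condition without the margin.

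Condition (A3) corresponds to the relation $b_n=o(\lambda)$ in their proof of sparsity. KBW present that relation as a consequence of their other conditions. Those conditions allow arbitrarily small $\lambda$, so it has to be assumed. The term $\zeta_n$ is eventually zero when $u$ is interior to the zero regions of the inactive coefficients. It is always $O(h^2)$, so it can also be omitted whenever $nh^5=O(1)$.

**Theorem 1.** *Under (A0)–(A2), uniformly over all local minimizers,*

$$\|\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta_0\|\le O_P(1)\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P\{\tau(b_n+h^2)\}.$$

*In particular, the error is $O_P(b_n)$ if $nh^5=O(1)$.*

The penalized estimator therefore has the rate $b_n$ stated by KBW whenever the unpenalized estimator does. No lower bound on $\lambda$ is needed.

**Theorem 2.** *Assume (A0), (A1) and (A3), and let $\|\boldsymbol\beta_N-\hat{\boldsymbol\beta}_N\|=o_P(\tau^2\lambda)$. With probability tending to one,*

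$$Q(\boldsymbol\beta_N,\mathbf 0)<Q(\boldsymbol\beta_N,\boldsymbol\beta_Z)\qquad\text{for all }\boldsymbol\beta_Z\ne\mathbf 0 .$$

*If $h^2=o(\tau\lambda)$, as is the case when $nh^5=O(1)$, this applies to every $\boldsymbol\beta_N$ with $\|\boldsymbol\beta_N-\boldsymbol\beta_{0N}\|=O_P(\tau b_n)$.*

KBW restrict $\boldsymbol\beta_Z$ to a ball with radius of order $b_n$. Here it ranges over the whole space.

**Theorem 3.** *Under (A0)–(A3), with probability tending to one, $Q$ has exactly one local minimizer, and it is the oracle estimator:*

$$\hat{\boldsymbol\beta}_{\lambda N}=\hat{\boldsymbol\beta}^o_N,\qquad \hat{\boldsymbol\beta}_{\lambda Z}=\mathbf 0 .$$

In our notation, Theorem 3 of KBW rearranges to

$$\hat{\boldsymbol\beta}^o_N-\hat{\boldsymbol\beta}_{\lambda N}=\mathbf A_{NN}^{-1}\{\mathbf d+\mathbf H(\hat{\boldsymbol\beta}_{\lambda N}-\boldsymbol\beta_{0N})\}+o_P(n^{-1}), \tag{3}$$

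where $\mathbf d$ and $\mathbf H$ are linear in the values of $P'_\lambda$ and $P''_\lambda$ at $\|\boldsymbol\beta_{0j}\|$, $j\le s$. Under (A2) these values vanish with probability tending to one. Theorem 3 thus gives (3), with a remainder that is exactly zero with probability tending to one.

**Corollary 1.** *Assume (A0)–(A3) and $s\ge1$, and take bias and covariance conditionally on the design. Then*

$$\operatorname{cov}\{\hat{\mathbf a}^o_N(u)\}^{-1/2}\big[\hat{\mathbf a}_{\lambda N}(u)-\mathbf a_N(u)-\operatorname{bias}\{\hat{\mathbf a}^o_N(u)\}\big]\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf I_s).$$

*With all functions on the right evaluated at $u$,*

$$\operatorname{cov}\{\hat{\mathbf a}^o_N(u)\}=\frac{\nu_0\sigma^2}{nhf}\{\boldsymbol\Omega_{NN}^{-1}+o_P(1)\},$$

$$\operatorname{bias}\{\hat{\mathbf a}^o_N(u)\}=\frac{\mu_2h^2}{2}\big(\mathbf a_N''+\boldsymbol\Omega_{NN}^{-1}\boldsymbol\Omega_{NZ}\mathbf a_Z''\big)+o_P(h^2).$$

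*The remainder in the bias is $o_P(b_n)$ if $nh^5=O(1)$ or if $\mathbf a''$ is Lipschitz near $u$.*

If each inactive coefficient vanishes on a nondegenerate interval containing $u$, then $\mathbf a_Z''(u)=\mathbf 0$. The leading bias is then the usual $\mu_2h^2\mathbf a_N''(u)/2$.

For $\ell=m$ and $nh^5=O(1)$, conditions (A1)–(A3) reduce to $nh\to\infty$, $\lambda\to0$ and $b_n=o(\lambda)$, and the results above contain all four conclusions of KBW. Inside the zero regions, the same conditions on $\lambda$ give Theorem 3 and Corollary 1 over the whole range (A1).

The last result is needed only for $\ell=n$, when $\gamma\lambda$ is asymptotically as large as the smallest signal.

**Proposition 1.** *Let $\ell=n$. Assume (A0), (A1) and, in place of (A2), the condition of KBW that $\max_{j\le s}P'_\lambda(\|\boldsymbol\beta_{0j}\|)=o_P(b_n)$. Then $\|\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta_0\|=O_P\{\tau(b_n+h^2)\}$. If (A3) also holds, then $\hat{\boldsymbol\beta}_{\lambda Z}=\mathbf 0$ with probability tending to one, and Corollary 1 remains valid.*

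## 5. Examples

These examples explain our departures from the printed statements. Both assume (A0). They use facts from the Appendix, but no proof depends on them.

### 5.1. Example 1

Take $p=2$, $s=1$ and $\Omega_{12}(u)\ne0$, with $a_1(v)=1-(v-u)^2$ and $a_2(v)=0$ near $u$. Let $h=n^{-2/13}$, so that (A1) holds and $nh^6\to\infty$. Let $\lambda$ satisfy (A2).

*The bias term in Theorem 1 is needed.* By (C.1) and Lemma 2(a), $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|$ has exact order $\tau h^2$. By Lemma 1(i), $\hat{\boldsymbol\beta}_\lambda-\hat{\boldsymbol\beta}=O_P(\tau b_n)$. Since $\tau h^2/b_n\ge(nh^6)^{1/2}\to\infty$, no local minimizer has error $O_P(b_n)$.

*Neither term in (A3) can be dropped.* Suppose that $\hat{\boldsymbol\beta}_{\lambda Z}=\mathbf 0$ with probability tending to one. By (B.2), there is a constant $M$ such that $\|\hat{\boldsymbol\theta}_Z\|\le M\tau\lambda$ with probability tending to one. As $\hat{\boldsymbol\theta}_Z/b_n$ has a nondegenerate normal limit, this forces $b_n=o(\tau\lambda)$. If instead $a_2(v)=(v-u)^2$, then $\|\hat{\boldsymbol\theta}_Z\|/h^2\to\mu_2$ in probability, which forces $\zeta_n=h^2=O(\tau\lambda)$.

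*Theorem 2 needs a restriction on $\boldsymbol\beta_N$ that depends on $\lambda$.* Return to $a_2=0$ and assume (A3). If zero minimizes $Q(\boldsymbol\beta_N,\cdot)$, even locally, then

$$\|\mathbf A_{ZN}(\hat{\boldsymbol\beta}_N-\boldsymbol\beta_N)+\mathbf A_{ZZ}\hat{\boldsymbol\beta}_Z\|\le\lambda .$$

The matrix $\tau^2\mathbf A_{ZN}$ has an invertible limit, so $\|\boldsymbol\beta_N-\hat{\boldsymbol\beta}_N\|=O_P(\tau^2\lambda)$ is necessary. When $b_n\ll\tau\lambda\ll h^2$, even $\boldsymbol\beta_N=\boldsymbol\beta_{0N}$ violates this.

### 5.2. Example 2

Expansion (3) can fail in the setting of Proposition 1. Take $\ell=n$, $p=s=1$, $x_1\equiv1$, $a_1(v)=1-(v-u)^2$ near $u$, and $h=n^{-1/6}$, so that $b_n=h^{5/2}$. By (B.4), $s_1=\bar s\{1+O_P(b_n)\}$ for a nonrandom $\bar s$ of order $h^{1/2}$.

Choose $\gamma\lambda=\bar s(1-h^{9/4})$. Then $\lambda\to0$ and (A3) holds. With probability tending to one, $\|\boldsymbol\beta_0\|=s_1>\gamma\lambda$, so the condition of KBW holds and $\mathbf d$ and $\mathbf H$ vanish.

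However, $\|\hat{\boldsymbol\beta}\|=\bar s\{1-\mu_2h^2+O_P(b_n)\}$, so $P_\lambda'(\|\hat{\boldsymbol\beta}\|)$ has exact order $h^{5/2}$. By (B.2), $\hat{\boldsymbol\beta}_\lambda\neq\mathbf 0$ with probability tending to one. Since $P'_\lambda$ is 1-Lipschitz, (B.1) then gives

$$P'_\lambda(\|\hat{\boldsymbol\beta}\|)\le P'_\lambda(\|\hat{\boldsymbol\beta}_\lambda\|)+\|\hat{\boldsymbol\beta}_\lambda-\hat{\boldsymbol\beta}\|\le(\|\mathbf A\|+1)\|\hat{\boldsymbol\beta}_\lambda-\hat{\boldsymbol\beta}\| .$$

Here $\|\mathbf A\|$ has order $h^{-1}$ and $\hat{\boldsymbol\beta}=\hat{\boldsymbol\beta}^o$. The left side of (3) is therefore at least of order $h^{7/2}=n^{-7/12}$, which contradicts (3).

## 6. Conclusion and Discussions

Under Conditions (A), the oracle property reduces to one fact about the unpenalized fit: its active groups are large and its inactive groups are small relative to $\lambda$. Lemma 1 turns this into the rate, the sparsity and the uniqueness of the local minimizer.

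The same proof covers the one-step estimator of Zou and Li (2008), which KBW compute in practice. Its first-order conditions are (B.1) with $P_\lambda'(\|\mathbf y_j\|)$ in place of $P_\lambda'(\|\tilde{\boldsymbol\beta}_j\|)$. This weight is zero on $N$, and it equals $\lambda$ on $Z$ under the hypothesis of Lemma 1(ii). The rate in Theorem 1, the equality in Theorem 3 and Corollary 1 therefore hold for that estimator as well. For linear models, the one-step equality appears in Fan, Xue and Zou (2014).

Like those of KBW, our results are pointwise in $u$ and use nonrandom tuning parameters. They do not give uniform recovery of an entire zero region.

## Appendix A. Lemmas

The first lemma is deterministic and contains the whole analysis of the penalty needed for Theorems 1–3.

**Lemma 1.** *Let $\mathbf A$ be symmetric with eigenvalues in $[c,C]$, where $c>0$, and put $\kappa=C/c$. Let $0\le s\le p$, and let $\mathbf y\in\mathbb R^{2p}$ satisfy*

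$$\|\mathbf y_j\|\ge(\gamma+\sqrt p/c)\lambda\qquad\text{for all }j\le s. \tag{A.1}$$

*Define*

$$F(\boldsymbol\beta)=\frac12(\boldsymbol\beta-\mathbf y)^\top\mathbf A(\boldsymbol\beta-\mathbf y)+\sum_{j=1}^pP_\lambda(\|\boldsymbol\beta_j\|).$$

*(i) $F$ has a global minimizer, and every local minimizer $\tilde{\boldsymbol\beta}$ satisfies $\|\tilde{\boldsymbol\beta}-\mathbf y\|\le\kappa\|\mathbf y_Z\|$.*

*(ii) If $(1+\kappa+C)\|\mathbf y_Z\|<\lambda$, the only local minimizer of $F$ is the minimizer of its quadratic term subject to $\boldsymbol\beta_Z=\mathbf 0$.*

The second lemma is the standard calculation for unpenalized local linear regression (Fan and Gijbels, 1996; Zhang and Lee, 2000), which we prove for completeness. Define

$$\boldsymbol\theta_j^*=\int K(t)\,a_j(u+ht)\,(1,\ t/\mu_2)^\top dt .$$

Then $(1,t)\boldsymbol\theta_j^*$ is the projection of $t\mapsto a_j(u+ht)$ onto the span of $1$ and $t$ in $L^2(K)$.

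**Lemma 2.** *Assume (A0) and (A1).*

*(a) We have $\boldsymbol\theta_Z^*=O(\zeta_n)$ and*

$$\boldsymbol\theta^*=\boldsymbol\theta_0+\tfrac12\mu_2h^2\,\mathbf a''(u)\otimes(1,0)^\top+o(h^2).$$

*The remainder is $O(h^3)$ if $\mathbf a''$ is Lipschitz near $u$.*

*(b) We have $\mathbf G=\boldsymbol\Omega(u)\otimes\operatorname{diag}(1,\mu_2)+O_P(h+b_n)$, and $\mathbf D/\tau$ converges in probability to a positive definite diagonal matrix.*

*(c) With $\boldsymbol\xi=m^{-1}\sum_iw_i\mathbf z_i\varepsilon_i$,*

$$m^{-1}\sum_iw_i\mathbf z_iY_i=\mathbf G\boldsymbol\theta^*+\boldsymbol\eta+\boldsymbol\xi,$$

*where $\boldsymbol\eta$ depends only on the design and is $O_P(h^3+h^2b_n)=o_P(b_n)$. Moreover,*

$$\boldsymbol\xi/b_n\xrightarrow{d}\mathcal N(\mathbf 0,\mathbf S),\qquad \mathbf S=\frac{\sigma^2(u)}{f(u)}\,\boldsymbol\Omega(u)\otimes\operatorname{diag}(\nu_0,\nu_2),$$

*and the conditional covariance of $\boldsymbol\xi/b_n$ given the design tends to $\mathbf S$ in probability.*

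## Appendix B. Proof of Lemmas

**Proof of Lemma 1.** The function $F$ is continuous and tends to infinity with $\|\boldsymbol\beta\|$, so it has a global minimizer. Let $\tilde{\boldsymbol\beta}$ be any local minimizer and put $\mathbf g=\mathbf A(\mathbf y-\tilde{\boldsymbol\beta})$. Directional derivatives in the $j$th group give

$$\|\mathbf g_j\|\le\lambda\ \text{ if }\tilde{\boldsymbol\beta}_j=\mathbf 0,\qquad \mathbf g_j=P'_\lambda(\|\tilde{\boldsymbol\beta}_j\|)\frac{\tilde{\boldsymbol\beta}_j}{\|\tilde{\boldsymbol\beta}_j\|}\ \text{ otherwise}. \tag{B.1}$$

In both cases $\|\mathbf g_j\|\le\lambda$ and $\mathbf g_j^\top\tilde{\boldsymbol\beta}_j\ge0$. The first of these facts gives

$$\|\tilde{\boldsymbol\beta}-\mathbf y\|\le\|\mathbf g\|/c\le\sqrt p\,\lambda/c. \tag{B.2}$$

By (A.1), $\|\tilde{\boldsymbol\beta}_j\|\ge\gamma\lambda$ for $j\le s$, and so $\mathbf g_N=\mathbf 0$. The second fact now gives

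$$\frac{\|\mathbf g\|^2}{C}\le\mathbf g^\top\mathbf A^{-1}\mathbf g=\mathbf g^\top\mathbf y-\mathbf g^\top\tilde{\boldsymbol\beta}\le\mathbf g_Z^\top\mathbf y_Z\le\|\mathbf g\|\,\|\mathbf y_Z\|. \tag{B.3}$$

Hence $\|\mathbf g\|\le C\|\mathbf y_Z\|$, and (i) follows from the first inequality in (B.2).

Under the hypothesis of (ii), we get $\|\mathbf g\|<\lambda$ and $\|\tilde{\boldsymbol\beta}_Z\|\le(1+\kappa)\|\mathbf y_Z\|<\lambda$. By (B.1), a nonzero group of norm less than $\lambda$ would have $\|\mathbf g_j\|=\lambda$. Thus $\tilde{\boldsymbol\beta}_Z=\mathbf 0$. The equation $\mathbf g_N=\mathbf 0$ is then the normal equation of the constrained quadratic problem, whose solution is unique. ∎

**Proof of Lemma 2.** Part (a) follows from the definition of $\boldsymbol\theta^*$, Taylor's formula and the symmetry of $K$.

For the other parts, let $\phi$ be a bounded function that vanishes outside $[-1,1]$ and may depend on $n$. Let $V_i=V(U_i,\mathbf x_i)$, where $E(V^2\mid U=v)$ is bounded near $u$. Chebyshev's inequality gives

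$$\frac1{nh}\sum_i\phi(t_i)V_i=\int\phi(t)\,E(V\mid U=u+ht)\,f(u+ht)\,dt+O_P(b_n\sup|\phi|). \tag{B.4}$$

(b) Taking $V=1$ and $\phi=K$ gives $mK(0)/(nh)=f(u)+O_P(h+b_n)$. Taking $V=x_jx_k$ and $\phi(t)=t^lK(t)$, $l=0,1,2$, then gives the claim for $\mathbf G$. Next,

$$\ell s_j^2=\sum_iw_ix_{ij}^2-\frac1n\Big(\sum_iw_i^{1/2}x_{ij}\Big)^2 .$$

By the Cauchy–Schwarz inequality, the second term is at most the first multiplied by the proportion of indices with $|t_i|\le1$. That proportion is $O_P(h)$. The same argument applies to $r_j/h$, so

$$\mathbf D^2=(m/\ell)\operatorname{diag}(\mathbf G)\{\mathbf I+O_P(h)\}.$$

Finally, $m/(\ell\tau^2)$ has a positive limit in probability for either choice of $\ell$.

(c) Put $\Delta_j(t)=a_j(u+ht)-(1,t)\boldsymbol\theta_j^*$. The stated identity holds with

$$\boldsymbol\eta=m^{-1}\sum_iw_i\mathbf z_i\mathbf x_i^\top\boldsymbol\Delta(t_i).$$

By (a), $\boldsymbol\Delta=O(h^2)$ uniformly on $[-1,1]$. Hence (B.4) gives

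$$\frac{mK(0)}{nh}\boldsymbol\eta=\int K(t)\,\{(f\boldsymbol\Omega)(u+ht)\boldsymbol\Delta(t)\}\otimes(1,t)^\top dt+O_P(h^2b_n).$$

Since $\boldsymbol\Delta$ is orthogonal to $1$ and $t$ in $L^2(K)$, subtracting $(f\boldsymbol\Omega)(u)$ from $(f\boldsymbol\Omega)(u+ht)$ leaves the integral unchanged. The integral is therefore $O(h^3)$, and $h^3/b_n=(nh^7)^{1/2}\to0$.

For the noise term, write

$$\frac{mK(0)}{nh}\cdot\frac{\boldsymbol\xi}{b_n}=(nh)^{-1/2}\sum_iK(t_i)\mathbf z_i\varepsilon_i .$$

The right side is a sum of independent centered vectors. Apply (B.4) with $V=\sigma^2(U)x_jx_k$ and $\phi(t)=t^lK^2(t)$. The averages in (B.4) are then the entries of the conditional covariance of this sum, and the integrals are the entries of its covariance. Both matrices tend to $f(u)^2\mathbf S$. The $(2+\delta)$th absolute moments of the summands add up to $O\{(nh)^{-\delta/2}\}\to0$. Lyapunov's central limit theorem and Slutsky's theorem complete the proof. ∎

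## Appendix C. Proof of Theorems and Corollary

By Lemma 2(b), $\mathbf G$ and $\mathbf D$ are invertible with probability tending to one, and we work on that event. Also $\tau^2\mathbf A$ has a positive definite limit in probability. The extreme eigenvalues $c$ and $C$ of $\mathbf A$ therefore have exact order $\tau^{-2}$, so $\kappa=O_P(1)$ and $1+\kappa+C=O_P(\tau^{-2})$. Lemma 2(c) gives

$$\hat{\boldsymbol\theta}=\boldsymbol\theta^*+\mathbf G^{-1}(\boldsymbol\eta+\boldsymbol\xi)=\boldsymbol\theta^*+O_P(b_n). \tag{C.1}$$

With Lemma 2(a), this yields

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|=O_P\{\tau(b_n+h^2)\},\qquad\|\hat{\boldsymbol\beta}_Z\|=O_P\{\tau(b_n+\zeta_n)\}. \tag{C.2}$$

In particular, (A3) implies $\|\hat{\boldsymbol\beta}_Z\|=o_P(\tau^2\lambda)$.

**Proof of Theorem 1.** For $j\le s$, the ratio $\|\boldsymbol\beta_{0j}\|/\tau$ has a positive limit in probability, while $\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|$ and $\lambda/c$ are $o_P(\tau)$. Hence

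$$\|\hat{\boldsymbol\beta}_j\|-\sqrt p\,\lambda/c=\{1+o_P(1)\}\|\boldsymbol\beta_{0j}\| .$$

By (A2), the vector $\mathbf y=\hat{\boldsymbol\beta}$ satisfies (A.1) with probability tending to one. Since $\boldsymbol\beta_{0Z}=\mathbf 0$, Lemma 1(i) applied to (2) gives

$$\|\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta_0\|\le(1+\kappa)\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\| .$$

The rate follows from (C.2). ∎

**Proof of Theorem 2.** Fix $\boldsymbol\beta_N$. Up to a constant, (2) is a function of $\boldsymbol\beta_Z$ of the form in Lemma 1, with no active groups, with matrix $\mathbf A_{ZZ}$, and with center

$$\mathbf y=\hat{\boldsymbol\beta}_Z-\mathbf A_{ZZ}^{-1}\mathbf A_{ZN}(\boldsymbol\beta_N-\hat{\boldsymbol\beta}_N)=o_P(\tau^2\lambda).$$

The eigenvalues of $\mathbf A_{ZZ}$ lie in $[c,C]$. By Lemma 1(ii), zero is the unique global minimizer with probability tending to one. The last assertion of the theorem follows from (C.2). ∎

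**Proof of Theorem 3.** We verified (A.1) for $\mathbf y=\hat{\boldsymbol\beta}$ in the proof of Theorem 1. Under (A3), $(1+\kappa+C)\|\hat{\boldsymbol\beta}_Z\|=o_P(\lambda)$. Apply Lemma 1(ii) to (2). ∎

**Proof of Corollary 1.** By Theorem 3, it suffices to treat the oracle estimator. Its normal equation and Lemma 2(c) give

$$\hat{\boldsymbol\theta}_N^o-\boldsymbol\theta_{0N}=\big\{\boldsymbol\theta_N^*-\boldsymbol\theta_{0N}+\mathbf G_{NN}^{-1}(\mathbf G_{NZ}\boldsymbol\theta_Z^*+\boldsymbol\eta_N)\big\}+\mathbf G_{NN}^{-1}\boldsymbol\xi_N .$$

The term in braces depends only on the design, and the last term has conditional mean zero. The term in braces is therefore the conditional bias. Take the first coordinate of each group. Lemma 2 gives the stated bias, with a remainder that is $o_P(h^2)$ in general and $O_P(h^3+h^2b_n)=o_P(b_n)$ when $\mathbf a''$ is Lipschitz.

By Lemma 2(b) and (c), the same coordinates of $\mathbf G_{NN}^{-1}\boldsymbol\xi_N/b_n$ converge to a centered normal law with covariance $\nu_0\sigma^2(u)\{f(u)\boldsymbol\Omega_{NN}(u)\}^{-1}$. Their conditional covariance tends to this matrix in probability. Slutsky's theorem finishes the proof. ∎

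**Proof of Proposition 1.** Here $\tau^2=h$. Put $e_n=b_n+\tau h^2$, so that $\tau e_n=o(b_n)$ by (A1). Let $\mathbf g=\mathbf A(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_\lambda)$.

We repeat (B.3) without assuming $\mathbf g_N=\mathbf 0$. The active groups contribute $\mathbf g_N^\top(\hat{\boldsymbol\beta}-\hat{\boldsymbol\beta}_\lambda)_N\le\|\mathbf g_N\|\|\mathbf g\|/c$, so

$$\|\mathbf g\|\le\kappa\|\mathbf g_N\|+C\|\hat{\boldsymbol\beta}_Z\| .$$

Since $P_\lambda'$ is 1-Lipschitz, (B.1) and (C.2) give

$$\|\mathbf g_N\|\le o_P(b_n)+\|\hat{\boldsymbol\beta}_\lambda-\boldsymbol\beta_0\|\le O_P(e_n)+\|\mathbf g\|/c .$$

As $1/c=O_P(h)$ and $\|\hat{\boldsymbol\beta}_Z\|=O_P(e_n)$, these two inequalities imply

$$\|\mathbf g\|=O_P(e_n+\|\hat{\boldsymbol\beta}_Z\|/h),\qquad \|\mathbf g_N\|=O_P(e_n).$$

Thus $\|\hat{\boldsymbol\beta}_\lambda-\hat{\boldsymbol\beta}\|=O_P(he_n+\|\hat{\boldsymbol\beta}_Z\|)$. This gives the rate, because $he_n=o(\tau b_n)$.

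Under (A3), both $\|\mathbf g\|$ and $\|\hat{\boldsymbol\beta}_{\lambda Z}\|$ are $o_P(\lambda)$. As in Lemma 1, (B.1) forces $\hat{\boldsymbol\beta}_{\lambda Z}=\mathbf 0$ with probability tending to one. On that event, subtracting the oracle normal equation from the definition of $\mathbf g_N$ gives

$$\hat{\boldsymbol\beta}_N^o-\hat{\boldsymbol\beta}_{\lambda N}=\mathbf A_{NN}^{-1}\mathbf g_N=O_P(he_n)=o_P(\tau b_n).$$

Hence $\hat{\mathbf a}_{\lambda N}(u)-\hat{\mathbf a}_N^o(u)=o_P(b_n)$, and the limit law proved above for the oracle estimator carries over. ∎
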